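# Beyond Stored Statistics: Provable Data-Free Distillation for Any Architecture via Masked Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-free knowledge distillation (DFKD) must recover, from a trained classifier, enough of the data distribution to train a student. Current methods take this information from Batch Normalization (BN) statistics or from external priors. We prove that it is already in the predictions of any sufficiently accurate classifier trained with random input masking.

Our main result is a black-box sampler that makes $O(N^2)$ teacher queries on $N$-bit inputs. It reproduces, in total variation, the process of uncovering a real labelled input bit by bit until its label is decided. It needs only inverse-polynomial excess loss. It applies to every distribution whose bits have non-negligible variance, after an inverse-polynomially small random reweighting. For this masked training task, data-free and real-data distillation are therefore equivalent, whatever the teacher and student architectures.

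Our second result concerns teachers fitted to a finite training set with a fixed level of pixel noise. Such a teacher reveals the entire training set, exactly, in polynomial time. Lower bounds show that the reweighting, the stopping rule and the noise cannot be removed.

## 1. Introduction

Knowledge distillation trains a small student to imitate a large teacher on the data for which the teacher was built [1]. When those data cannot be shared, DFKD synthesizes a substitute from the teacher [2, 3]. The standard guide for this synthesis is the set of running moments stored in BN layers [4].

Transformers and other recent architectures store no such moments. He et al. [5] document the resulting loss of accuracy and recover much of it with language-derived and spatial priors. They also prove that shallow statistics miss which features occur together, and that the classification loss alone is a degenerate synthesis objective. Their synthetic-to-real bound covers linear readouts of fixed features, and it contains a shift factor that depends on the unseen data. A basic question remains: *can a teacher with no stored statistics supply synthetic data that provably replace the real data?*

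For a teacher fitted only to clean inputs, accuracy alone cannot guarantee this, because $P(y\mid x)$ does not constrain $P(x)$. Masking changes the situation. A prediction made while a pixel is hidden is an average of the predictions made once it is shown, and the weights in that average are probabilities of the input distribution.

The difficulty is to use this identity on high-dimensional data. Most inputs have probability zero, and the teacher may behave arbitrarily on them. Many pixels are determined by earlier ones and no longer affect the prediction. Errors must also survive $N$ successive steps without multiplying. We address all three problems by tracking the conditional mean of every hidden pixel, with an update that does not amplify earlier errors.

This paper makes three contributions.

- We turn a masked classifier into a polynomial-time sampler of real labelled evidence. This gives a distillation guarantee for arbitrary teacher and student architectures, with no shift factor (Theorem 2 and Corollary 3).
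- We show that a threshold on the classification loss, imposed under all masks of a small window, recovers a noisy training set exactly (Theorem 4).
- We prove that the main restrictions in both results are necessary (Proposition 5).

## 2. Related Work

### 2.1. Data-Free Distillation and Reconstruction

DFKD methods guide synthesis with activation records [2], output confidence [3], BN moments [4] or semantic priors [5]. We know of no earlier guarantee that their synthetic data are close to the real data for general architectures.

Haim et al. [6] reconstruct training images from weights. Proofs of successful reconstruction have used special models, such as infinitely wide networks [7] or shallow networks on univariate data [8]. Refael et al. [9] show that the optimality conditions behind [6] can admit training sets far from the true one. Levi and Dagan [10] obtain learner-agnostic reconstruction under specially constructed distributions. Song et al. [11] extract data after a malicious training procedure has encoded them.

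Theorem 4 uses ordinary masking, black-box access and an arbitrary architecture. Its test is related to the use of robustness to augmentation as a membership signal [12].

### 2.2. Generative Information in Classifiers

Robust classifiers can guide image synthesis empirically [13], and a classifier can be trained jointly as an energy model [14]. Order-agnostic density models sample pixels in random order, but they are trained to predict pixels [15]. Our teacher predicts only the label, like the masked surrogates used for Shapley explanations [16].

That a belief is the mean of its refinements is the splitting identity of Aumann and Maschler [17]. Libgober [18] uses it to identify an information structure from beliefs. Proposition 1 below, which serves as motivation, follows for strictly positive laws and binary labels from a theorem of Geiger and Heckerman [19]. Our random reweighting is a form of smoothed analysis [20, 21].

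## 3. Revisiting What a Classifier Stores

### 3.1. The Role of Masking

Let $P$ be the law of $(X,Y)\in\{0,1\}^N\times[C]$, with $N,C\ge2$. We call the coordinates pixels. The support is unrestricted, so any binary encoding is allowed. For example, an intensity can be encoded by its comparisons with all thresholds. Masking then replaces it by a random interval containing it.

A *view* $x_S\in\{0,1,*\}^N$ shows the pixels in $S$ and hides the rest. For a view $z$, let $z[i{:}a]$ be the view that also shows the value $a$ at pixel $i$. If $z$ has positive probability, let $\eta(z)$ be the conditional law of $Y$ given $z$.

Training masks are drawn by choosing a rate uniformly in $[0,1]$ and hiding pixels independently at that rate. Equivalently, $|S|$ is uniform on $\{0,\dots,N\}$, and $S$ is uniform given its size. A *teacher* $\mathcal T$ is any map from views to probability vectors. It is **$\varepsilon$-accurate** if its excess cross-entropy satisfies

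$$\mathbb E_{S,X}\,D_{\rm KL}\big(\eta(X_S)\,\|\,\mathcal T(X_S)\big)\le\varepsilon. \tag{1}$$

This is our only assumption on the teacher. It says nothing about views of probability zero.

### 3.2. Why Does a Masked Teacher Know Its Data?

If $\lambda=P(X_i=1\mid z)$, then

$$\eta(z)=(1-\lambda)\,\eta(z[i{:}0])+\lambda\,\eta(z[i{:}1]). \tag{2}$$

Three predictions thus reveal $\lambda$ whenever pixel $i$ affects the label.

Call $B\subseteq[N]$ a *nuisance block* if $X_B$ is independent of $(X_{B^c},Y)$. There is a largest such block, and we call its complement the *core*.

**Proposition 1 (what is determined).** *Two laws admit a common $0$-accurate teacher if and only if they have the same core $A$ and the same law of $(X_A,Y)$.*

This statement involves all $3^N$ views at infinite precision. The rest of the paper obtains polynomial algorithms that tolerate error.

## 4. Synthesis from Masked Posteriors

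### 4.1. Overview

Fix $\alpha\in(0,1/2)$. Draw $(X,Y)\sim P$ and an independent uniform ordering $\pi$ of the pixels. Let $Z_t$ show pixels $\pi_1,\dots,\pi_t$. The *decision time* $\tau$ is the first $t$ with $\max_y\mathcal T_y(Z_t)\ge1-\alpha$, or $N$ if there is none. The *real evidence path* is

$$(Z_0,\dots,Z_\tau,\,Y).$$

It ends in a complete image when the label stays uncertain throughout. Posterior Tracking samples this path. Window Testing recovers complete images when the teacher has been fitted to a finite training set.

### 4.2. Posterior Tracking

**Splits.** For a hidden pixel $i$, put $\Delta=\mathcal T(z[i{:}1])-\mathcal T(z[i{:}0])$. Define the *sensitivity* and the *split* by

$$s(z,i)=\|\Delta\|_2,\qquad \hat\lambda(z,i)=\operatorname{clip}\frac{\langle \mathcal T(z)-\mathcal T(z[i{:}0]),\Delta\rangle}{\|\Delta\|_2^2}.$$

Here clip projects onto $[0,1]$, and $\hat\lambda=1/2$ if $\Delta=0$.

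Sampling each pixel from its split does not work. If $z$ already determines $X_i$, one continuation has probability zero, and an accurate teacher may answer identically on both. The value must be recorded earlier, at the step when it becomes determined.

**The sampler.** Fix a threshold $\gamma\in(0,\alpha]$. For each hidden pixel $j$, keep an estimate $\hat m(j)$ of its conditional mean. Start from the blank view $\varnothing$ with $\hat m(j)=\hat\lambda(\varnothing,j)$. Until the decision time, repeat these steps at the current view $z$:

1. Take the next pixel $i$ of a uniform ordering, and draw its value $a\sim\mathrm{Bernoulli}(\hat m(i))$.
2. Update $\hat m(j)$ for every other hidden pixel $j$.
3. Move to $z[i{:}a]$.

Finally, draw a label from the teacher's prediction at the last view.

**The update.** The joint law of $(X_i,X_j)$ given $z$ is a $2\times2$ table. It is determined by its margins and the proportions along any one line of positive mass. The four *lines* are the rows $(z[i{:}c],j)$ and the columns $(z[j{:}c],i)$, for $c\in\{0,1\}$.

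If $s(z,i)<\gamma$, or if all four lines have sensitivity below $\gamma$, we *hold* $\hat m=\hat m(j)$ unchanged.

Otherwise, take the first line with sensitivity at least $\gamma$, and let $\hat\lambda_1$ be its split. Put $\hat\lambda_0=1-\hat\lambda_1$, $\hat p_1=\hat\lambda(z,i)$ and $\hat p_0=1-\hat p_1$. Estimate $w_a=P(X_i=a,X_j=1\mid z)$ by

$$\begin{array}{ll}
\text{column }1: & \hat w_a=\hat m\hat\lambda_a,\\
\text{column }0: & \hat w_a=\hat p_a-(1-\hat m)\hat\lambda_a,\\
\text{row }c: & \hat w_c=\hat p_c\hat\lambda_1,\quad \hat w_{1-c}=\hat m-\hat w_c .
\end{array} \tag{3}$$

For the drawn value $a$, replace $\hat m$ by $\operatorname{clip}(\hat w_a/\hat p_a)$. Leave it unchanged if $\hat p_a=0$.

The update never uses the tracked estimate of another pixel. Errors therefore cannot feed from one tracked estimate into another.

### 4.3. Window Testing

Here pixels take values in any alphabet $[q]$ and are masked as a whole. Let $n$ be the size of the training set. A pattern $\hat x$ on a set $W$ of pixels *passes with label $y$* if

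$$-\log\mathcal T_y(\hat x_S)\le\log(2n)\qquad\text{for every }S\subseteq W. \tag{4}$$

Choose a uniformly random window $W$ of $k$ pixels and list all passing labelled patterns. For each of them and each $j\notin W$, find the symbol at $j$ for which the extension to $W\cup\{j\}$ passes. Output the resulting images.

## 5. Guarantees

### 5.1. Main Results

Let $P_0$ be any law and let $\delta\in(0,1/2]$. Its *random tilt* is

$$P(x,y)\propto P_0(x,y)\exp\Big(\frac\delta N\sum_i\xi_{y,i}x_i\Big),\qquad \xi_{y,i}\ \text{i.i.d. uniform on }[-1,1].$$

Every probability changes by a factor in $[e^{-2\delta},e^{2\delta}]$. The support is unchanged, so deterministic labels remain deterministic. The sampler is not told $\xi$.

**Theorem 2 (a masked classifier is a sampler).** *Suppose every pixel has variance at least $v>0$ under $P_0$. With probability at least $1-\alpha$ over the tilt, the following holds for every teacher that is $\varepsilon$-accurate for $P$ with*

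$$\sqrt\varepsilon\le\frac{\alpha^4\delta v}{16000\,C^3N^5}.$$

*Posterior Tracking with $\gamma=\alpha^3\delta/(132\,C^3N^3)$ outputs a labelled path whose law $Q$ is within total variation distance $\alpha$ of the real evidence path. Each sample takes $O(N^2)$ queries and $O(CN^2)$ arithmetic operations.*

The tilt can be read as a genericity assumption on the data. It can also be applied during training, by giving the examples weights in $[e^{-\delta},e^{\delta}]$. Since $\mathrm{TV}(P,P_0)\le2\delta$, this yields error $\alpha+2\delta$ for a worst-case $P_0$.

An *early-exit student* $\mathcal S$ maps each view to a label or to "wait". On a test image it is shown $Z_0,Z_1,\dots$, and its first label is its prediction. It needs no teacher at test time. Its *timely risk* $R(\mathcal S)$ is the probability that this label is wrong or has not appeared by time $\tau$. The test error is at most $R_P(\mathcal S)$.

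**Corollary 3 (data-free matches real-data distillation).** *In the setting of Theorem 2:*

1. *Any training procedure, run on $M$ synthetic paths or on $M$ real paths, produces students whose laws are within total variation distance $M\alpha$.*
2. *For any class $\mathcal H$ of early-exit students, a minimizer of $R_Q$ over $\mathcal H$ has real test error at most $\min_{\mathcal H}R_P+2\alpha$.*
3. *The teacher's own rule, which answers $\arg\max_y\mathcal T_y(Z_\tau)$ at time $\tau$, has $R_P$ at most the Bayes error on unmasked images plus $2\alpha$.*

The last item shows that stopping at the decision time costs almost no accuracy.

For the second theorem, call a training set $x^1,\dots,x^n\in[q]^N$ *$p$-noisy* if its entries are independent and each takes every symbol with probability at least $p$. Any training set becomes $p$-noisy when each pixel is resampled uniformly with probability $qp$. The labels are fixed and arbitrary. Put

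$$r=2+2\Big\lceil\frac{\ln 2q}{p}\Big\rceil,\qquad k=\Big\lceil\frac2{p^2}\Big(2r\ln n+\ln\frac1\alpha\Big)\Big\rceil .$$

**Theorem 4 (exact recovery of the training set).** *Let the training set be $p$-noisy, with $k<N$. Suppose at least $\max\{r,\ p^{-1}\ln(CNq/\alpha)\}$ images lie outside each class. Let $\mathcal T$ be $\varepsilon$-accurate for the empirical law, with*

$$\varepsilon\le\frac{\alpha}{2^{k+2}n^3N(N+1)}.$$

*With probability at least $1-4\alpha$ over the noise and the window, Window Testing returns exactly the labelled training set. It takes $CN(n/\alpha)^{O(p^{-3}\log^2q)}$ queries and comparisons.*

For fixed $p$ and $q$, the cost is polynomial and the required accuracy is inverse-polynomial. Afterwards, any distillation method can be run on the real training set.

### 5.2. Ablation of the Assumptions

**Proposition 5 (necessity).**

*(i) Without tilt or noise. For $1\le m\le N/2$ there is a family of two-class laws with $0$-accurate teachers. Each law is uniform on $2^{m+1}$ labelled images and has all pixel means equal to $1/2$. Any classifier built from $M$ queries has accuracy, averaged over the family, at most*

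$$\tfrac12+2M(1.1\,m/N)^m+\tbinom Nm^{-1/2}.$$

*(ii) Without stopping. There are two laws with disjoint input supports for which one teacher is $e^{-\Omega(N)}$-accurate. Such a teacher also exists after any common tilt.*

*(iii) Without binary questions. If ternary pixels are masked as a whole, two laws with full cores and disjoint input supports can share a $0$-accurate teacher.*

Taking $m=\lfloor N/2\rfloor$ in (i) gives an exponential query bound when the tilt is removed from Theorem 2. Taking $m\le\sqrt N$ and $n=2^{m+1}$ gives $N^{\Omega(\log n)}$ when the noise is removed from Theorem 4. Parts (ii) and (iii) hold even with access to the weights and unlimited computation.

## 6. Conclusion

A classifier that is accurate under random masking records its input distribution in its predictions. This record can be read in polynomial time, up to the point where the label is decided. For a fitted noisy training set it can be read in full. Normalization statistics and external priors are unnecessary for such teachers, regardless of architecture.

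---

# Supplementary Material

**Overview.** Sec. A proves Proposition 1. Sec. B proves Theorem 2 and Corollary 3. Sec. C proves Theorem 4. Sec. D proves Proposition 5, and Sec. E discusses limitations.

## A. What the Teacher Determines

**Setup.** Define the generating polynomial

$$F_P(t,\sigma)=\sum_{x,y}P(x,y)\,\sigma_y\prod_i t_{i,x_i},\qquad L_P(t)=F_P(t,\mathbf 1).$$

It is homogeneous of degree one in $\sigma$ and in each pair $t_i=(t_{i,0},t_{i,1})$. A view corresponds to setting each $t_i$ to $(1,0)$, $(0,1)$ or $(1,1)$.

*Proof of Proposition 1.*

**Step 1: the core is an irreducible factor.** Every factor of $F_P$ is homogeneous in each block of variables. The irreducible factors therefore partition the blocks. Let $G_P$ be the factor containing $\sigma$, normalized by $G_P(\mathbf 1)=1$, and let $A$ be its set of pixels.

Setting variables to one takes marginals. Hence $G_P$ generates the law of $(X_A,Y)$, its cofactor generates that of $X_{A^c}$, and the two are independent. Conversely, each nuisance block gives a factorization of $F_P$ and so is disjoint from $A$. Thus $A^c$ is the largest nuisance block.

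**Step 2: interpolation.** A $0$-accurate teacher satisfies $F_P=L_P\sum_y\sigma_y\mathcal T_y$ at every view, since both sides vanish on null views. If it is also $0$-accurate for $P'$, then $F_PL_{P'}-F_{P'}L_P$ vanishes at every view.

This polynomial is a quadratic form in each pair $t_i$. A quadratic form that vanishes at $(1,0)$, $(0,1)$ and $(1,1)$ is zero. Applying this to one pair at a time gives $F_PL_{P'}=F_{P'}L_P$. Each side has exactly one irreducible factor containing $\sigma$, so $G_P=G_{P'}$.

**Step 3: converse.** If $G_P=G_{P'}$, the two posteriors agree on every view that has positive probability under both laws. One teacher can then equal both. ∎

## B. Analysis of Posterior Tracking

**Setup.** Let $d(z)=\|\mathcal T(z)-\eta(z)\|_2$, with $d(z)=0$ on null views. Let $d_t=\mathbb E\,d(Z_t)$, where the real reveal is continued through all $N$ steps.

For probability vectors, $\|\mu-\nu\|_2^2\le2\,\mathrm{TV}(\mu,\nu)^2\le D_{\rm KL}(\mu\|\nu)$. Eq. (1) and Jensen's inequality give

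$$\sum_{t=0}^N d_t\le(N+1)\sqrt\varepsilon,\qquad \sum_{t=0}^N\mathbb E\,\mathrm{TV}\big(\mathcal T(Z_t),\eta(Z_t)\big)\le(N+1)\sqrt\varepsilon. \tag{5}$$

A hidden pixel $i$ is *free* at $z$ if both its values have positive conditional probability. Its *gap* is then

$$g(z,i)=\|\eta(z[i{:}1])-\eta(z[i{:}0])\|_2 .$$

Call $(z,i)$ *flat* if $i$ is free and $g(z,i)<3\gamma$. Call it *blind* if it is flat and $\max_y\eta_y(z)\le1-\alpha/2$. Let $b$ be the expected number of steps $t\in[N]$ at which $(Z_{t-1},\pi_t)$ is blind. This number does not depend on the teacher.

### B.1. One Step

**Lemma B.1 (splits).** *Let $P(z)>0$ and $\lambda=P(X_i=1\mid z)$. Put*

$$D=d(z)+(1-\lambda)\,d(z[i{:}0])+\lambda\, d(z[i{:}1]).$$

*(a) We have $s(z,i)\,|\hat\lambda(z,i)-\lambda|\le D$.*

*(b) If $s(z,i)<\gamma$ and $(z,i)$ is not flat, then $2\gamma\min(\lambda,1-\lambda)\le D$.*

*Proof.* By (2), $\|\mathcal T(z)-\mathcal T(z[i{:}0])-\lambda\Delta\|_2\le D$. A null continuation has coefficient zero in this expression. Project onto $\Delta$, and note that clipping cannot increase the distance to $\lambda$. This proves (a).

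Part (b) is trivial if $i$ is not free. Otherwise $g(z,i)\ge3\gamma$, and the triangle inequality gives $d(z[i{:}0])+d(z[i{:}1])\ge2\gamma$. ∎

**Lemma B.2 (the update does not amplify error).** *Let $z$ show the set $S$, with $P(z)>0$, and let $i\ne j$ be hidden. Define*

$$p_a=P(X_i=a\mid z),\qquad m=P(X_j=1\mid z),\qquad m_a=P(X_j=1\mid z[i{:}a]),$$

$$\rho=\mathbb E\big[d(X_S)+d(X_{S\cup\{i\}})+d(X_{S\cup\{j\}})+d(X_{S\cup\{i,j\}})\ \big|\ z\big].$$

*Let $\hat m_a$ be the update of any $\hat m\in[0,1]$ after the value $a$ is revealed. Then*

$$\sum_a p_a|\hat m_a-m_a|\le|\hat m-m|+\frac{8\rho}\gamma+\frac12\mathbf 1\{(z,i)\text{ is flat}\}.$$

*Proof.* Assign arbitrary values in $[0,1]$ to probabilities conditioned on null events. Write $e=|\hat m-m|$.

**Step 1: a line is used.** Let $u=|\hat p_1-p_1|$. Let $u'$ be the error in the split of the chosen line, multiplied by that line's probability given $z$. Lemma B.1(a) gives $u\le\rho/\gamma$ and $u'\le\rho/\gamma$. Indeed, in each case the right side, after weighting, is a subsum of $\rho$.

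The exact quantities satisfy the identities (3). Subtracting them gives

$$\sum_a|\hat w_a-w_a|\le\begin{cases}e+2u'&\text{for column }1,\\ e+2u+2u'&\text{for column }0,\\ (u+u')+(e+u+u')&\text{for a row.}\end{cases}$$

Since $m_a\in[0,1]$ and $w_a=p_am_a$,

$$p_a|\hat m_a-m_a|\le\hat p_a|\hat m_a-m_a|+u\le|\hat w_a-\hat p_am_a|+u\le|\hat w_a-w_a|+2u.$$

This also holds when $\hat p_a=0$. The total is at most $e+6u+2u'\le e+8\rho/\gamma$.

**Step 2: the estimate is held.** The error is now at most

$$e+\sum_ap_a|m-m_a|=e+2p_0p_1|m_1-m_0|\le e+2p_0p_1.$$

This suffices if $(z,i)$ is flat or $i$ is not free. In the remaining case $g(z,i)\ge3\gamma$, and it is enough to show $\min_ap_a\le\rho/\gamma$. If $s(z,i)<\gamma$, this follows from Lemma B.1(b).

Otherwise all four lines have sensitivity below $\gamma$. The teacher's outputs at the four corners $z_{ac}=z[i{:}a][j{:}c]$ then lie within $2\gamma$ of one another. Write $p(c\mid a)=P(X_j=c\mid z[i{:}a])$. The vector $\eta(z[i{:}a])$ is within $\sum_cp(c\mid a)\,d(z_{ac})$ of the convex hull of those four outputs. Since $g(z,i)\ge3\gamma$,

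$$\sum_{a,c}p(c\mid a)\,d(z_{ac})\ge\gamma .$$

Multiplying by $\min_ap_a$ gives $\rho\ge\gamma\min_ap_a$. ∎

### B.2. The Whole Path

**Proposition B.3 (a bound for every law).** *Let every pixel have variance at least $v>0$ under $P$, and let $\gamma\le\alpha$. For every $\varepsilon$-accurate teacher, the total variation distance between the synthetic and real labelled paths is at most*

$$\frac{20N^2\sqrt\varepsilon}{v\gamma}+2Nb .$$

*Proof.*

**Step 1: coupling.** The tracked estimates are deterministic functions of the path, so we can evaluate them along the real path. Let $e_t(j)$ be the error in the estimate for pixel $j$ after $t$ real steps.

Give both processes the same ordering, and couple each pixel maximally while the histories agree. The stopping rules are identical. The unlabelled paths therefore differ with probability at most

$$\sum_{t=1}^N\mathbb E\big[\mathbf 1\{\tau>t-1\}\,e_{t-1}(\pi_t)\big]. \tag{6}$$

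We will use the following observation. If $\tau>\ell$ and $\max_y\eta_y(Z_\ell)>1-\alpha/2$, then

$$d(Z_\ell)>\alpha/2\ge\gamma/2, \tag{7}$$

because the teacher's confidence at $Z_\ell$ is below $1-\alpha$.

**Step 2: accumulation.** Fix $t$, and put $a_\ell=\mathbb E[\mathbf 1\{\tau>\ell\}\,e_\ell(\pi_t)]$ for $0\le\ell<t$. For $\ell\ge1$, bound $\mathbf 1\{\tau>\ell\}$ by $\mathbf 1\{\tau>\ell-1\}$ and condition on $(\pi,Z_{\ell-1})$. Apply Lemma B.2 with $i=\pi_\ell$ and $j=\pi_t$.

On $\{\tau>\ell-1\}$, a step that is flat but not blind satisfies $1/2\le\rho/\gamma$, by (7). Each set appearing in $\rho$ is uniform among the sets of its size. Hence

$$a_\ell\le a_{\ell-1}+\frac9\gamma(d_{\ell-1}+2d_\ell+d_{\ell+1})+\frac12\Pr(\text{step }\ell\text{ is blind}).$$

Summing and using (5),

$$a_{t-1}\le a_0+\frac{36(N+1)\sqrt\varepsilon}\gamma+\frac b2.$$

**Step 3: initialization.** The event $\{\tau=0\}$ is deterministic, and (6) vanishes if it occurs. Otherwise, put $D_j=d(\varnothing)+\mathbb E\,d(X_{\{j\}})$. We claim that

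$$e_0(j)\le\frac{D_j}{v\gamma}+\mathbf 1\{(\varnothing,j)\text{ is blind}\}.$$

If $s(\varnothing,j)\ge\gamma$, this follows from Lemma B.1(a). Suppose $s(\varnothing,j)<\gamma$ and the pair is not blind. If the pair is flat, (7) gives $D_j>\gamma/2$. If it is not flat, Lemma B.1(b) gives $D_j\ge2\gamma v$. Since $v\le1/4$, in both cases $D_j/(v\gamma)\ge1$, which proves the claim.

Now $\sum_jD_j=N(d_0+d_1)\le N(N+1)\sqrt\varepsilon$. At most $Nb$ of the pairs $(\varnothing,j)$ are blind. So (6) is at most

$$\Big(36+\frac1v\Big)\frac{N(N+1)\sqrt\varepsilon}{\gamma}+\frac32Nb\le\frac{15N^2\sqrt\varepsilon}{v\gamma}+2Nb .$$

**Step 4: the label.** Given the stopped real path, $Y$ has law $\eta(Z_\tau)$. Drawing it from $\mathcal T(Z_\tau)$ instead costs at most $(N+1)\sqrt\varepsilon$, by (5). This is absorbed into the stated bound. ∎

**Reading the bound.** The teacher's errors add up along the path. The only other loss comes from steps where the label is still uncertain and a free pixel carries almost no evidence about it. The next lemma shows that the tilt makes such steps rare.

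### B.3. Blind Steps under the Tilt

**Lemma B.4.** *If $\gamma\le\alpha/(12C)$, then $\mathbb E_\xi\,b\le33\gamma C^3N^2/(\alpha\delta)$.*

*Proof.* Fix a view $z$ and a pixel $i$ that is free at $z$. Being free does not depend on $\xi$. Put $\theta=\alpha/(2C)$.

If $(z,i)$ is blind, two classes $y\ne y'$ have posterior at least $\theta$ at $z$. By (2), each $\eta(z[i{:}a])$ is within $3\gamma\le\theta/2$ of $\eta(z)$. All four entries in

$$\Lambda=\log\frac{\eta_y(z[i{:}1])\ \eta_{y'}(z[i{:}0])}{\eta_y(z[i{:}0])\ \eta_{y'}(z[i{:}1])}$$

are then at least $\theta/2$. Since the gap is below $3\gamma$,

$$|\Lambda|\le2\cdot\frac{3\gamma}{\theta/2}=\frac{24\gamma C}\alpha .$$

Now fix a pair $y,y'$ for which the four entries are positive, a condition that does not depend on $\xi$. All normalizing constants cancel in $\Lambda$. Of the four unnormalized masses, only that of $(z[i{:}1],y)$ involves $\xi_{y,i}$, and it does so through the factor $e^{\delta\xi_{y,i}/N}$. Thus

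$$\Lambda=\frac\delta N\,\xi_{y,i}+(\text{a function of the other coordinates of }\xi).$$

The bound on $|\Lambda|$ therefore holds with probability at most $24\gamma CN/(\alpha\delta)$. A union bound over at most $C^2/2$ pairs gives

$$\Pr_\xi\big((z,i)\text{ is blind}\big)\le\frac{12\gamma C^3N}{\alpha\delta}.$$

Finally, $P\le\exp(1)\,P_0$ pointwise. At the cost of a factor $\exp(1)$, we may draw the path in the definition of $b$ from $P_0$, independently of $\xi$. Sum over the $N$ steps and use $12\exp(1)<33$. ∎

*Proof of Theorem 2.* With the stated $\gamma$, Lemma B.4 gives $\mathbb E_\xi\,b\le\alpha^2/(4N)$. By Markov's inequality, $2Nb\le\alpha/2$ with probability at least $1-\alpha$. This event does not involve the teacher.

Since $P\ge P_0/3$ pointwise, every pixel has variance at least $v/3$ under $P$. The first term in Proposition B.3 is then at most

$$\frac{60N^2\sqrt\varepsilon}{v\gamma}\le\frac{60\cdot132}{16000}\,\alpha<\frac\alpha2 .$$

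The sampler performs $O(N^2)$ updates. Each takes $O(1)$ queries and $O(C)$ operations. ∎

*Proof of Corollary 3.* Item 1 follows by coupling the $M$ paths. The timely risk is the probability of an event determined by the labelled path. Hence $|R_P-R_Q|\le\alpha$ for every student, which gives item 2.

For item 3, condition on the stopped path. If the teacher's confidence reached $1-\alpha$, its error probability is at most $\alpha+d(Z_\tau)$. Otherwise $\tau=N$, and its error probability is at most $1-\max_y\eta_y(X)+2d(Z_N)$. Take expectations and use $2\sum_td_t\le2(N+1)\sqrt\varepsilon\le\alpha$. ∎

## C. Analysis of Window Testing

*Proof of Theorem 4.*

**Step 1: the teacher is reliable on the window.** Call $S$ *bad* if some training image satisfies $\|\mathcal T(x^u_S)-\eta(x^u_S)\|_\infty\ge1/(2n)$. By Pinsker's inequality, the excess loss on a bad set is at least $1/(2n^3)$. Eq. (1) gives

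$$\sum_{\ell=0}^N\Pr(S\text{ is bad}\mid|S|=\ell)\le2n^3(N+1)\varepsilon .$$

The window is independent of the data and the teacher. The expected number of pairs $(j,S)$ with $j\notin W$ and $S\subseteq W\cup\{j\}$ bad is thus at most

$$N\cdot2^{k+1}\cdot2n^3(N+1)\varepsilon\le\alpha .$$

Assume there is no such pair, and let $S\subseteq W\cup\{j\}$. For any training image $x^u$, the number $\eta_y(x^u_S)$ is either zero or at least $1/n$. Therefore

$$\mathcal T_y(x^u_S)\ge\frac1{2n}\iff\text{some image of class }y\text{ agrees with }x^u\text{ on }S. \tag{8}$$

In particular, every training image passes with its own label.

**Step 2: coverage and distinctness.** With probability at least $1-\alpha$, every symbol appears at every pixel among the images outside each class. This is a union bound over $CNq$ events.

Two images agree on $W$ with probability at most $(1-p)^k$. Their restrictions to $W$ are thus all distinct, except with probability $n^2e^{-pk}\le\alpha$.

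**Step 3: refuting pixels.** Consider distinct image indices $u_1,\dots,u_r$ and indices $f_1,\dots,f_r$ that are not all equal. Assume the two lists are disjoint. Say that pixel $j$ *refutes* this tuple if

$$\text{for every symbol }a\text{ there is an }\ell\text{ with }\ x^{u_\ell}_j=a\ne x^{f_\ell}_j .$$

We show that this has probability at least $p^2/2$.

Two of the $f_\ell$ are different images. So with probability at least $p$, the symbols $x^{f_\ell}_j$ are not all equal. Condition on these symbols. Let $a^*$ be the most frequent one, and choose $\ell_0$ with $x^{f_{\ell_0}}_j\ne a^*$. With probability at least $p$ we have $x^{u_{\ell_0}}_j=a^*$, which handles the symbol $a^*$.

For each $a\ne a^*$, at least $r/2-1$ indices $\ell\ne\ell_0$ have $x^{f_\ell}_j\ne a$. The probability that none of them has $x^{u_\ell}_j=a$ is at most $e^{-p(r/2-1)}\le1/(2q)$. All these symbols are therefore handled with probability at least $1/2$, independently of $x^{u_{\ell_0}}_j$.

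Pixels are independent. Hence every tuple is refuted by some pixel of $W$, except with probability $n^{2r}e^{-kp^2/2}\le\alpha$.

**Step 4: only real patterns pass.** Assume the events of Steps 1–3. Let $W'$ be $W$ or $W\cup\{j\}$, and let $\hat x$ pass on $W'$ with label $y$.

For each image $u$ outside class $y$, let $S_u\subseteq W'$ be the set on which $\hat x$ agrees with $x^u$. By (4) and (8), some image $f(u)$ of class $y$ agrees with $\hat x$ on $S_u$.

Suppose $f$ is not constant. Choose $r$ distinct images $u_\ell$ on which it is not constant, and put $f_\ell=f(u_\ell)$. The two lists are disjoint because their labels differ. Take a refuting pixel $i\in W$ and the symbol $a=\hat x_i$. For some $\ell$, we have $i\in S_{u_\ell}$ and $x^{f_\ell}_i\ne\hat x_i$. This contradicts the choice of $f_\ell$.

So $f$ is constant. By coverage, the sets $S_u$ together cover $W'$. Hence $\hat x$ is the restriction of a single image of class $y$.

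**Step 5: output.** By distinctness, the list on $W$ has exactly $n$ entries. Each has exactly one passing extension at every other pixel, and that extension is the true symbol. The total failure probability is at most $4\alpha$. The number of queries and comparisons is $O(C(2q)^k+nNq2^k)$, which gives the stated bound. ∎

**Reading the theorem.** The accuracy requirement can be met by a model of size $O(nN)$. Take one softmax layer over the training images, with score $-K$ times the number of visible mismatches, and let it average their labels. Its excess loss is at most $ne^{-K}$. The theorem says that every other model that fits the masked objective well enough exposes the same images.

## D. Constructions for Proposition 5

**(i) Construction.** Choose an $m$-set $J$ and a string $\omega\in\{0,1\}^N$ uniformly. Let $X_J$ be uniform, and let $Y$ be its parity. For $j\notin J$, put $X_j=\omega_j\oplus B$, where $B$ is one independent fair bit. The teacher reports the parity on views of positive probability that show all of $J$. It reports $(1/2,1/2)$ on all other views. This teacher is $0$-accurate.

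*Verification.* Fix a query that shows $\ell\ge m$ pixels. Over $(J,\omega)$, its answer is non-uniform with probability at most

$$(\ell/N)^m\,2^{1-(\ell-m)}\le2\Big(\frac{2m}{eN\ln2}\Big)^m\le2(1.1\,m/N)^m.$$

Queries with $\ell<m$ always receive the uniform answer. Except with probability $2M(1.1m/N)^m$, the algorithm therefore returns the classifier $h$ that it returns on the constant teacher.

This $h$ is independent of $(J,\omega)$. Averaged over $\omega$, the input is uniform on the cube. In $\pm1$ notation, the correlation of $h$ with the label is then the Fourier coefficient $\hat h(J)$. By Parseval's identity, its mean absolute value over $J$ is at most $\binom Nm^{-1/2}$. ∎

**(ii) Construction.** Under a law $P^*$, let $Y$ be a fair bit. Let the pixels be conditionally independent copies of $Y$, each flipped with probability $1/4$. Any tilt preserves conditional independence and keeps the flip probabilities in $[1/5,1/3]$. We use only these two properties.

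Let $B$ be the parity of $X$. The two laws are $P^*(\cdot\mid B=0)$ and $P^*(\cdot\mid B=1)$. Conditioning on $B$ commutes with tilting. The teacher is the posterior under $P^*$.

*Verification.* Each value of $B$ has probability at least $1/4$. The average of the two excess losses, weighted by these probabilities, is $\mathbb E_S\,I(Y;B\mid X_S)$.

If $|S|\le N/2$, the bias of $B$ given $(Y,X_S)$ is at most $(3/5)^{N/2}$. Hence

$$I(Y;B\mid X_S)\le\ln2-H(B\mid Y,X_S)\le(3/5)^N.$$

If $|S|>N/2$, a majority vote recovers $Y$ with error $e^{-\Omega(N)}$, by Hoeffding's inequality. Fano's inequality then gives $I(Y;B\mid X_S)\le H(Y\mid X_S)\le e^{-\Omega(N)}$. ∎

**(iii) Construction.** Take two pixels in $\{-1,0,1\}$ and a label in $\{\pm1\}$. Under the first law, $X$ is uniform on $\{x_1=x_2\}$ and $\mathbb E[Y\mid x]=x_1/4$. Under the second, $X$ is uniform on $\{x_1\ne x_2\}$ and $\mathbb E[Y\mid x]=(x_1+x_2)/2$.

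*Verification.* Under the second law, each pixel has conditional mean $-1/2$ times the other. Both laws thus satisfy $\mathbb EY=0$ and $\mathbb E[Y\mid x_i]=x_i/4$. They share no complete view, so one teacher is exact for both. Each pixel is correlated with the label, so both cores are full. ∎

## E. Extended Discussions and Limitations

**On the training assumption.** The teacher must be accurate at all masking rates, including rates near one, and it must return probabilities. The teachers in [5] were not trained in this way, so our theorems do not explain those experiments. We do not prove that gradient descent attains (1).

**On the rates.** The accuracy demanded by Theorem 2 and the exponent in Theorem 4 are far from practical. The results establish polynomial complexity, and we report no experiments.

**On the student.** Corollary 3 concerns students that read masked views. Proposition 5(ii) rules out a general sampler for complete images. Distillation on complete images is covered by Theorem 4 when the teacher is fitted to a noisy training set.

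**On privacy.** DFKD is often proposed because the training data are confidential. Under the conditions of Theorem 4, query access to the teacher discloses those data entirely.
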